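# Full convergence of the halfspace-relaxation projection method for two classes of nonconvex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qu and Xiu proved that their halfspace-relaxation projection method solves every solvable convex split feasibility problem. Their first test problem, however, is not convex. We ask when the method reaches a solution from every starting point under constraints $g_j(u)\le h_j(v)$. Here $g_j,h_j$ are convex, $h_j\ge h_j(0)=0$, and $u,v$ are disjoint groups of variables which the objective does not couple.

We give two answers. The method converges if the $h_j$ satisfy an Euler inequality, some solution with $v=0$ satisfies the nonconvex constraints strictly, and the parameters obey an explicit bound. This covers the test problem with its published parameters. If instead each $h_j$ is comparable to the distance from a subspace and $v$ does not enter the objective, then solvability alone suffices, with a suitable choice of subgradient at the zeros of $h_j$. For systems $h_j(v)\ge1$ of gauges, the convergence is linear at a rate independent of the starting point. Such systems describe the removal of overlaps among translates of convex bodies in free space.

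*Keywords:* Split feasibility problem; Halfspace-relaxation projection method; Reverse convex constraint; Full convergence

## 1. Introduction

Many iterative methods treat a constraint by linearizing it and projecting onto the resulting halfspace. In radiation therapy planning and image reconstruction the constraints are usually convex, and the theory is well developed. The same step is used in computer animation to separate overlapping bodies [14], where the constraints are not convex.

The split feasibility problem (SFP) of Censor and Elfving [4] asks for $x\in C$ with $Ax\in Q$, where $C,Q$ are closed convex sets and $A$ is a matrix. Byrne [3] solved it by projections onto $C$ and $Q$. Yang [18] replaced these sets by halfspaces, following Fukushima [8]. Qu and Xiu [15] lifted the SFP to the minimization of $\frac12\|y-Ax\|^2$ over $C\times Q$ and combined one halfspace with a step of Solodov–Tseng type [16]. They proved full convergence, that is, convergence of the whole sequence to a solution, whenever a solution exists.

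Example 1 of [15], presented there as a convex feasibility problem, has $A=I$ and
$$C=\{x\in\mathbb R^3: x_2^2+x_3^2\le4\},\qquad Q=\{y\in\mathbb R^3: y_3-1-y_1^2\le0\}.\tag{1}$$
The points $(\pm1,0,2)$ lie in $C\cap Q$, but their midpoint is not in $Q$. The function defining $Q$ is concave, so its linearizations give halfspaces inside $Q$. The convergence theorem of [15] does not apply, yet all the reported runs converge. We ask whether every run does, and how much of the theorem survives when convex functions are subtracted from the constraints.

Earlier work does not settle this. Global results for zero-convex functions [5] concern convex feasible sets. Those for star-convex or quasar-convex functions (see [12]) use a point towards which all negative gradients are directed, and the function defining $Q$ in (1) has none. For general nonconvex constraints, the convergence of linearized projections is local [6,7]. For the nonconvex SFP with exact projections, the global results of [9] give critical points. Global convergence to a feasible point is known for the Douglas–Rachford method in special geometries, such as a halfspace and one nonconvex set [2].

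In this paper we keep the algorithm of [15] and study constraints $g_j(u)\le h_j(v)$. Under the assumptions of Section 2, we obtain the following results.

(1) If a suitable solution with $v=0$ exists and the parameters obey an explicit bound, the iteration is Fejér monotone in a rescaled norm and converges fully (Theorem 4.1). This explains (1).

(2) If the $h_j$ are comparable to distances from subspaces and $v$ is not lifted, the convergence theorem of [15] holds with no hypothesis beyond solvability (Theorem 4.2). The solution set may have exponentially many components.

(3) For systems $h_j(v)\ge1$ of gauges, the convergence is globally linear. The total movement is at most a constant times the initial distance to the solution set (Theorem 4.3).

Section 2 describes the problem. Section 3 proves the length inequality on which (2) and (3) rest. Section 4 contains the convergence theorems. Section 5 gives applications, and examples in which the method fails when an assumption is removed.

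## 2. A nonconvex form of the reformulation

Write $z=(u,v)$ with $v\in\mathbb R^s$; either group of variables may be absent. Let $B=\operatorname{diag}(B_1,B_2)$, $H=B^TB$ and
$$f(z)=\tfrac12\|Bz\|^2,\qquad c(z)=\max_{1\le j\le p}\{g_j(u)-h_j(v)\}.$$
We consider the problem
$$\text{find } z \text{ with } f(z)=0 \text{ and } c(z)\le0.\tag{2}$$
Without $v$, and with $B=(-A,I)$, this is the reformulation in [15]. The following conditions are assumed throughout.

**(H1)** The solution set $\Omega^*$ of (2) is nonempty.

**(H2)** The functions $g_j,h_j$ are finite and convex, and $h_j\ge h_j(0)=0$.

Put $J=\{j:h_j\not\equiv0\}$. The constraints with $j\notin J$ are convex. We add one of two further conditions.

**(H3)** There is $\kappa\ge1$ with $\langle\eta,v\rangle\le\kappa h_j(v)$ for all $j$, $v$ and $\eta\in\partial h_j(v)$. Moreover, there is a solution $(u^*,0)$ with $g_j(u^*)<0$ for $j\in J$.

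**(H4)** $B_2=0$, and there are subspaces $W_j\subseteq\mathbb R^s$, with orthogonal projectors $P_j$, and numbers $0<a\le b$ such that
$$a\|P_jv\|\le h_j(v)\le b\|P_jv\|\quad\text{for all } j \text{ and } v.\tag{3}$$

**Remark 2.1.** (i) By Euler's identity, the inequality in (H3) holds if each $h_j$ is positively homogeneous of degree at most $\kappa$.

(ii) By a *gauge* we mean a nonnegative sublinear function whose zero set is a subspace. Gauges satisfy (3), and the composition of a gauge with any matrix is a gauge. Suppose that $A=\operatorname{diag}(A',A'')$ and that $C,Q$ are given by inequalities $g(x')\le h(x'')$ and $g(y')\le h(y'')$ with gauges $h$. Substituting $y''=A''x''$ and lifting only the primed variables gives (H4), with $u=(x',y')$ and $v=x''$.

**Proposition 2.1.** *Suppose that (3) holds and $\eta\in\partial h_j(v)$. Then*
$$\eta\in W_j,\qquad\|\eta\|\le b,\qquad a\|P_jv\|\le\langle\eta,v\rangle\le\frac ba\,h_j(v).$$
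*If $P_jv\ne0$, then $\|\eta\|\ge a$. If $P_jv=0$ and $j\in J$, then $\partial h_j(v)$ contains vectors of norm $a$.*

**Proof.** Letting $t\to\infty$ in $t\langle\eta,w\rangle\le h_j(v+tw)-h_j(v)$ gives $\langle\eta,w\rangle\le b\|P_jw\|$ for every $w$. This proves the first two assertions and the upper bound. The lower bound follows from $\langle\eta,v\rangle\ge h_j(v)-h_j(0)$, and it implies $\|\eta\|\ge a$ when $P_jv\neq0$. If $P_jv=0$, then (3) shows that every vector of $W_j$ of norm at most $a$ is a subgradient. □

Under (H4) we always use subgradients with $\|\eta\|\ge a$ for $j\in J$. This restricts the choice only at the zeros of $h_j$.

## 3. Some results on outward steps

Fix subspaces $W_1,\dots,W_p$ of $\mathbb R^s$ and $\omega\in(0,1]$. A unit vector $\nu$ is *outward for $j$ at $v$* if
$$\nu\in W_j\quad\text{and}\quad\langle\nu,v\rangle\ge\omega\|P_jv\|.$$
It then remains outward for $j$ at $v+t\nu$ for every $t\ge0$. A step from $v$ to such a point $v+t\nu$ is called an *outward step*.

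We shall bound the length of any sequence of outward steps. The proof uses a function built by selecting among subspaces at separated scales, an idea from the work of Graf [10] and Yafaev [17] on many-body scattering.

Let $\mathcal L$ be the finite family of all sums of the $W_j$, including $\{0\}$, and let $P_V$ be the projector onto $V$. Seminorms with the same kernel are equivalent, so there is $\chi\ge1$ with
$$\|P_{V+V'}v\|\le\chi(\|P_Vv\|+\|P_{V'}v\|)\qquad(V,V'\in\mathcal L).$$

**Lemma 3.1.** *Let $\{0\}\in\mathcal M\subseteq\mathcal L$ and $M\ge1$. For $V\in\mathcal M$, let $\Psi_V$ satisfy $\|P_Vv\|\le\Psi_V(v)\le M\|P_Vv\|$. There are numbers $\beta,\beta_V\in(0,1)$ with the following property. If $r>0$, $\|P_jv\|\le\beta r$, and $V$ minimizes $\Psi_V(v)-\beta_Vr$ over $\mathcal M$, then*

(i) *$\|P_{V+W_j}v\|<r$;*

(ii) *if $V+W_j\in\mathcal M$, then $W_j\subseteq V$.*

**Proof.** Put $\Lambda=2\chi M+2$, $\beta=\Lambda^{-s-1}$ and $\beta_V=\beta\Lambda^{\dim V}$. Comparison with $\{0\}$ shows that the minimum is negative, so $\|P_Vv\|\le\beta_Vr$. For $V'=V+W_j$ we obtain $\|P_{V'}v\|\le2\chi\beta_Vr<r$.

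If $V'\in\mathcal M$ and $V'\ne V$, then $\beta_{V'}\ge\Lambda\beta_V$, and
$$\Psi_{V'}(v)-\beta_{V'}r\le(2\chi M-\Lambda)\beta_Vr=-2\beta_Vr<\Psi_V(v)-\beta_Vr.$$
This contradicts minimality. □

We write $\Psi'(v;\nu)$ for a one-sided directional derivative. For a minimum of finitely many functions, it is the least of the derivatives of the active ones.

**Lemma 3.2.** *For every $W\in\mathcal L$ there is a Lipschitz, directionally differentiable function $\Psi_W$ such that*

(a) *$\|P_Wv\|\le\Psi_W(v)\le M\|P_Wv\|$ for some constant $M$;*

(b) *$\Psi_W'(v;\nu)\ge1$ whenever $W_j\subseteq W$ and $\nu$ is outward for $j$ at $v$.*

**Proof.** Set $\Psi_{\{0\}}=0$ and use induction on $\dim W$. Apply Lemma 3.1 to $\mathcal M=\{V\in\mathcal L:V\subsetneq W\}$, and define
$$r(v)=\|P_Wv\|,\qquad\Phi(v)=\min_{V\in\mathcal M}\{\Psi_V(v)-\beta_Vr(v)\}.$$
Let $L$ be a Lipschitz constant of $\Phi$, and put
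$$\Psi_W=\Phi+\Gamma r,\qquad\Gamma=2+\frac{1+L}{\omega\beta}.$$
Since $-r\le\Phi\le0$, (a) holds.

Let $\nu$ be as in (b). If $r(v)=0$, then $r'(v;\nu)=1$. Otherwise
$$r'(v;\nu)=\frac{\langle\nu,v\rangle}{r(v)}\ge\frac{\omega\|P_jv\|}{r(v)}\ge0.$$

*Case 1: $r(v)=0$ or $\|P_jv\|>\beta r(v)$.* Then $r'(v;\nu)\ge\omega\beta$, so $\Psi_W'(v;\nu)\ge\Gamma\omega\beta-L\ge1$.

*Case 2: $r(v)>0$ and $\|P_jv\|\le\beta r(v)$.* Let $V$ be any minimizer in $\Phi(v)$. Lemma 3.1(i) gives $V+W_j\ne W$. Hence $V+W_j\in\mathcal M$, and $W_j\subseteq V$ by part (ii). The induction hypothesis yields
$$\Psi_V'(v;\nu)+(\Gamma-\beta_V)\,r'(v;\nu)\ge1.$$
Taking the minimum over these $V$ proves (b). □

**Proposition 3.1.** *There is a constant $K$, depending only on the subspaces and on $\omega$, such that every sequence $v^0,\dots,v^n$ of outward steps satisfies*
$$\Big(\sum_{k<n}\|v^{k+1}-v^k\|\Big)^2\le K\big(\|v^n\|^2-\|v^0\|^2\big).\tag{4}$$

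**Proof.** Apply Lemma 3.1 with $\mathcal M=\mathcal L$ and $r=1$. The function
$$\Phi(v)=\min_{V\in\mathcal L}\{\Psi_V(v)-\beta_V\}$$
takes values in $[-1,0]$. Let $L$ be a Lipschitz constant for it.

Let $\nu$ be outward for $j$ at $v$. If $\|P_jv\|\le\beta$, every minimizer contains $W_j$, so $\Phi'(v;\nu)\ge1$. Otherwise $\Phi'(v;\nu)\ge-L$. In both cases
$$\Phi'(v;\nu)\ge1-\frac{1+L}{\beta}\|P_jv\|\ge1-2K_0\langle\nu,v\rangle,\qquad K_0=\frac{1+L}{2\omega\beta}.$$
Thus the locally Lipschitz function $\Phi+K_0\|\cdot\|^2$ increases at least at unit speed along every outward step. If $T$ is the total length, then
$$T\le1+K_0(\|v^n\|^2-\|v^0\|^2).$$
Outward steps remain outward under positive scaling. For $T>0$, apply this inequality to the sequence $2v^k/T$. This gives (4) with $K=4K_0$. □

**Remark 3.1.** An orthogonal projection onto $W_j^\perp$, read backwards, is an outward step. For products of such projections, Kirchheim, Kopecká and Müller [13] bounded the squared distance between the endpoints by a multiple of the loss in squared norm. Güntürk and Thao [11] proved absolute convergence for products of relaxed projections. Inequality (4) bounds the whole length and allows oblique steps of arbitrary size. Unlike the constant in [13], ours depends on the angles between the subspaces.

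The last lemma is needed only for the linear rate. It says that convex functions are nearly conical at some controlled scale, and it is proved by the usual pigeonhole argument for a monotone quantity.

**Lemma 3.3.** *Let $h_1,\dots,h_p$ be convex and $b$-Lipschitz, and let $\delta>0$. There is an integer $N_0$ such that, for every $v^0$ and $r_0>0$, some $r\in[r_0,2^{N_0}r_0]$ satisfies*
$$h_j(v^0)-h_j(v)-\langle\eta,v^0-v\rangle\le\delta r$$
*for all $j$, all $v$ with $\|v-v^0\|\le r$, and all $\eta\in\partial h_j(v)$.*

**Proof.** For unit vectors $\nu$, put $\phi_j(r,\nu)=(h_j(v^0+r\nu)-h_j(v^0))/r$. This quantity lies in $[-b,b]$, is nondecreasing in $r$, and is $b$-Lipschitz in $\nu$.

Choose a finite $\delta/(8b)$-net $E$ of the unit sphere. For each $j$ and $\nu\in E$, the difference $\phi_j(2r,\nu)-\phi_j(r,\nu)$ exceeds $\delta/4$ for at most $8b/\delta$ of the values $r=2^ir_0$. If $N_0\ge8bp|E|/\delta$, some $i\in\{0,\dots,N_0\}$ avoids all these exceptions. For the corresponding $r$, the difference is at most $\delta/2$ for every $j$ and every unit $\nu$.

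Write $v=v^0+t\nu$ with $0\le t\le r$. Put $\psi(t)=h_j(v^0+t\nu)$ and $\lambda=(\psi(2r)-\psi(r))/r$. Convexity gives $\langle\eta,\nu\rangle\le\lambda$ and $\psi(t)\ge\psi(r)+\lambda(t-r)$. Therefore
$$\psi(0)-\psi(t)+t\langle\eta,\nu\rangle\le\psi(0)-2\psi(r)+\psi(2r)=2r\big(\phi_j(2r,\nu)-\phi_j(r,\nu)\big)\le\delta r.\quad\square$$

## 4. The algorithm and its convergence

The following is the algorithm of [15], with the linearization taken from a most violated constraint.

**Algorithm 1.** Fix $\gamma>0$, $l\in(0,1)$, $\theta\in(0,2)$, $\rho\in(0,1)$ and a point $z^0$. At $z^k=(u^k,v^k)$, choose an index $j_k$ attaining $c(z^k)$, and subgradients $\zeta^k\in\partial g_{j_k}(u^k)$ and $\eta^k\in\partial h_{j_k}(v^k)$. Put
$$\xi^k=(\zeta^k,-\eta^k),\qquad\ell_k(z)=c(z^k)+\langle\xi^k,z-z^k\rangle,\qquad\Omega_k=\{z:\ell_k(z)\le0\}.$$
Let $\alpha_k$ be the largest of $\gamma,\gamma l,\gamma l^2,\dots$ for which $\bar z^k=P_{\Omega_k}(z^k-\alpha_kHz^k)$ and $e^k=z^k-\bar z^k$ satisfy
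$$\alpha_k\|Be^k\|^2\le(1-\rho)\|e^k\|^2.\tag{5}$$
Stop if $e^k=0$. Otherwise set
$$d^k=e^k-\alpha_kHe^k,\qquad\gamma_k=\frac{\theta\rho\|e^k\|^2}{\|d^k\|^2},\qquad z^{k+1}=z^k-\gamma_kd^k.$$

The algorithm is well defined under (H3) or (H4). Indeed, if $\xi^k=0$, then $u^k$ minimizes $g_{j_k}$. This minimum is nonpositive: under (H3) by the existence of $u^*$, and under (H4) because $\eta^k=0$ forces $j_k\notin J$. Hence $\Omega_k$ is never empty.

Condition (5) holds as soon as $\alpha_k\|H\|\le1-\rho$, and it gives $\langle d^k,e^k\rangle\ge\rho\|e^k\|^2$. Also $\|d^k\|\le(1+\gamma\|H\|)\|e^k\|$. Thus $\alpha_k$ and $\gamma_k$ are bounded away from zero. If the algorithm stops, we repeat its last iteration forever with $\gamma_k=\theta\rho$. All the estimates below remain valid, so they also show that the stopping point is a solution.

The projection has a multiplier $\mu_k\ge0$, taken to be zero if $\xi^k=0$, with
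$$e^k=\alpha_kHz^k+\mu_k\xi^k,\qquad d^k=\alpha_kH\bar z^k+\mu_k\xi^k,\qquad\mu_k\ell_k(\bar z^k)=0.\tag{6}$$

**Lemma 4.1.** *For every point $z$,*
$$\begin{aligned}\|z^{k+1}-z\|^2\le{}&\|z^k-z\|^2-(2-\theta)\rho\gamma_k\|e^k\|^2\\&-2\gamma_k\alpha_k\langle B\bar z^k,B(\bar z^k-z)\rangle+2\gamma_k\mu_k\ell_k(z).\end{aligned}\tag{7}$$

**Proof.** By (6),
$$\langle d^k,z^k-z\rangle=\langle d^k,e^k\rangle+\alpha_k\langle B\bar z^k,B(\bar z^k-z)\rangle-\mu_k\ell_k(z).$$
Expand the left side of (7), and use $\langle d^k,e^k\rangle\ge\rho\|e^k\|^2$ and $\gamma_k\|d^k\|^2=\theta\rho\|e^k\|^2$. □

In the convex case the last term of (7) is nonpositive at every solution. Here we show instead that its positive part is summable.

**Lemma 4.2.** *If $\{z^k\}$ is bounded and $\sum_{k:\,j_k\in J}\gamma_k\mu_k<\infty$, then $\{z^k\}$ converges to a point of $\Omega^*$.*

**Proof.** The subgradients $\xi^k$ are bounded. Fix $z\in\Omega^*$. Then $\ell_k(z)\le0$ when $j_k\notin J$, and $\ell_k(z)$ is bounded for the other $k$. Since $Bz=0$, (7) shows that $\|z^k-z\|$ converges and that
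$$\sum_k\gamma_k\big(\|e^k\|^2+\alpha_k\|B\bar z^k\|^2\big)<\infty.$$
Hence $e^k\to0$ and $Bz^k\to0$. Moreover, $\ell_k(\bar z^k)\le0$ gives $c(z^k)\le\|\xi^k\|\|e^k\|\to0$. Every cluster point is therefore a solution. Taking such a point for $z$ proves convergence. □

**Theorem 4.1.** *Assume (H1)–(H3) and*
$$2\kappa(2-\theta)\rho\ge(\kappa-1)^2(1-\rho).\tag{8}$$
*Then, from every starting point, Algorithm 1 converges to a solution of (2). The quantity $\|u^k-u^*\|^2+\kappa^{-1}\|v^k\|^2$ is nonincreasing.*

**Proof.** Put $z^*=(u^*,0)$, $S=\operatorname{diag}(I,\kappa^{-1}I)$ and $\|z\|_S^2=\langle z,Sz\rangle$. We omit the index $k$ except on $\gamma_k$. Convexity of $g_j$ and (H3) give
$$\langle\xi,S(z-z^*)\rangle=\langle\zeta,u-u^*\rangle-\kappa^{-1}\langle\eta,v\rangle\ge c(z)-g_j(u^*).$$
By (6), $\mu c(z)=\mu\langle\xi,e\rangle=\langle d-\alpha H\bar z,e\rangle$. Consequently,
$$\langle d,S(z-z^*)\rangle\ge\langle d,e\rangle+\alpha\langle H\bar z,S(z-z^*)-e\rangle-\mu g_j(u^*).$$
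Write $\bar z=(\bar u,\bar v)$ and $e_v=v-\bar v$. The second inner product on the right equals
$$\|B_1\bar u\|^2+\kappa^{-1}\|B_2\bar v\|^2-(1-\kappa^{-1})\langle B_2\bar v,B_2e_v\rangle,$$
which is at least $-\frac{(\kappa-1)^2}{4\kappa}\|Be\|^2$. Using (5) and $\|d\|_S\le\|d\|$, we obtain
$$\begin{aligned}\|z^{k+1}-z^*\|_S^2\le{}&\|z^k-z^*\|_S^2+2\gamma_k\mu_kg_{j_k}(u^*)\\&-\gamma_k\Big[(2-\theta)\rho-\frac{(\kappa-1)^2(1-\rho)}{2\kappa}\Big]\|e^k\|^2.\end{aligned}$$
The bracket is nonnegative by (8). All $g_j(u^*)$ are nonpositive, and those with $j\in J$ are negative. This proves monotonicity and both hypotheses of Lemma 4.2. □

We now come to the main result. It needs neither a distinguished solution nor a restriction on the parameters.

**Theorem 4.2.** *Assume (H1), (H2) and (H4), and choose $\|\eta^k\|\ge a$ whenever $j_k\in J$. Then, from every starting point, Algorithm 1 converges to a solution of (2). Moreover, for any solution $(u^*,v^*)$,*
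$$\sum_k\|v^{k+1}-v^k\|\le\frac{2bKG}{a^2}+\sqrt{\frac{bK}{a}}\;\|u^0-u^*\|,\tag{9}$$
*where $G=\max\{0,g_1(u^*),\dots,g_p(u^*)\}$ and $K$ is the constant of Proposition 3.1 for $\omega=a/b$. This bound does not depend on $v^0$.*

**Proof.** Put $t_k=\gamma_k\mu_k$. Since $B_2=0$, (6) gives $v^{k+1}=v^k+t_k\eta^k$. If $j_k\notin J$, then $\eta^k=0$. Otherwise Proposition 2.1 shows that this is an outward step with $\omega=a/b$.

Apply (7) to the point $z=(u^*,v^k)$. It satisfies $Bz=0$ and $\ell_k(z)\le g_{j_k}(u^*)-h_{j_k}(v^k)$. Hence
$$\|u^{k+1}-u^*\|^2+\|v^{k+1}-v^k\|^2+2t_kh_{j_k}(v^k)\le\|u^k-u^*\|^2+2t_kg_{j_k}(u^*).$$
By Proposition 2.1,
$$\|v^{k+1}\|^2-\|v^k\|^2\le\frac ba\Big(\|v^{k+1}-v^k\|^2+2t_kh_{j_k}(v^k)\Big).$$
Also,
$$t_kg_{j_k}(u^*)\le\frac Ga\|v^{k+1}-v^k\|.$$
Indeed, the left side is nonpositive for $j_k\notin J$, and $\|\eta^k\|\ge a$ for $j_k\in J$.

Combine these three inequalities, sum over $k<n$, and apply (4). With $T_n=\sum_{k<n}\|v^{k+1}-v^k\|$, we get
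$$\|u^n-u^*\|^2+\frac{a}{bK}T_n^2\le\|u^0-u^*\|^2+\frac{2G}{a}T_n.$$
This quadratic inequality gives (9) and the boundedness of $\{z^k\}$. Finally, $\sum_{j_k\in J}t_k\le\sup_nT_n/a<\infty$, so Lemma 4.2 applies. □

Consider now a purely reverse convex system
$$h_j(v)\ge1,\qquad j=1,\dots,p,\tag{10}$$
with nonzero gauges $h_j$ and $f=0$. It is always solvable, since a generic vector can be dilated until it satisfies (10). Dilation may, however, move far from a point that is almost feasible. We show that the iteration does not.

With $\tau=\theta\rho\in(0,2)$, Algorithm 1 becomes
$$v^{k+1}=v^k+t_k\eta^k,\qquad t_k=\frac{\tau\,(1-h_{j_k}(v^k))_+}{\|\eta^k\|^2}.\tag{11}$$
We allow arbitrary indices $j_k$ in (11), and put $\varepsilon(v)=\max_j(1-h_j(v))_+$.

**Theorem 4.3.** *For the system (10) there is a constant $K_1\ge2/b$ such that every sequence (11), with $\tau\in(0,2)$ and $\|\eta^k\|\ge a$, satisfies*
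$$\sum_k\|v^{k+1}-v^k\|\le K_1\varepsilon(v^0)\le K_1b\operatorname{dist}(v^0,\Omega^*).\tag{12}$$
*Its limit $v^\infty$ solves (10) if every index is used infinitely often. If a most violated constraint is always used, then $v^\infty$ solves (10) and*
$$\|v^k-v^\infty\|\le K_1\varepsilon(v^0)\Big(1-\frac{\tau}{bK_1}\Big)^k.\tag{13}$$

**Proof.** For a gauge, $\langle\eta,v\rangle=h_j(v)$ whenever $\eta\in\partial h_j(v)$. If $t_k>0$, then
$$\|v^{k+1}\|^2-\|v^k\|^2=t_k\big[2h_{j_k}(v^k)+\tau(1-h_{j_k}(v^k))\big]\le2t_k\le\frac2a\|v^{k+1}-v^k\|.$$
By (4), the total length is at most $2K/a$. It therefore suffices to prove the first inequality in (12) when $\varepsilon=\varepsilon(v^0)$ is below a fixed threshold. We may assume $\varepsilon>0$, since otherwise the sequence is constant.

Let $I=\{j:h_j(v^0)\le2\}$, $V=\sum_{j\in I}W_j$ and $w=P_Vv^0$. By (3) and the equivalence of seminorms, $\|w\|\le R$ for a constant $R\ge1$ independent of $v^0$.

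Apply Lemma 3.3 with $\delta=1/(12R)$ and $r_0=\varepsilon/\delta$. It gives a radius $r\le2^{N_0}\varepsilon/\delta$. Choose the threshold so that $r\le1/b$ and $\sigma:=\delta r\le1/4$. Note that $\varepsilon\le\sigma$. Put
$$\hat v=v^0+6\sigma w,\qquad\text{so that}\qquad\|\hat v-v^0\|\le r/2.$$

Suppose that $\|v^k-v^0\|\le r$ and $t_k>0$. Since $br\le1$, we have $j_k\in I$ and hence $\eta^k\in V$. Lemma 3.3 gives
$$\langle\eta^k,w\rangle=\langle\eta^k,v^0\rangle\ge h_{j_k}(v^0)-\sigma\ge1-2\sigma.$$
Thus $\langle\eta^k,\hat v\rangle\ge(1+6\sigma)(1-2\sigma)\ge1+\sigma$. As $\tau\le2$, it follows that
$$\|v^{k+1}-\hat v\|^2\le\|v^k-\hat v\|^2-2\sigma t_k.$$
By induction, all iterates stay within $r/2$ of $\hat v$, and hence within $r$ of $v^0$. Summation gives $\sum t_k\le r/(8\delta)$. The length is therefore at most $b2^{N_0}\varepsilon/(8\delta^2)$. This proves the first inequality in (12). The second holds because the $h_j$ are $b$-Lipschitz.

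Next,
$$\|v^{k+1}-v^k\|\ge\frac\tau b\,(1-h_{j_k}(v^k))_+,$$
and the left side tends to zero. This proves feasibility of the limit under either rule for the indices.

For the most violated rule, let $L_k=\sum_{i\ge k}\|v^{i+1}-v^i\|$. Applying (12) from $v^k$ gives
$$L_k\le K_1\varepsilon(v^k)\le\frac{bK_1}{\tau}(L_k-L_{k+1}),$$
and (13) follows. □

## 5. Examples

**Example 1** (The test problem). In (1), take $u=(x_2,x_3,y_2,y_3)$, $v=(x_1,y_1)$ and $f=\frac12\|y-x\|^2$. The function $c$ used in the experiments of [15] is not specified. Following Remark 2.1 there, we take the maximum of the two constraints:
$$g_1=x_2^2+x_3^2-4,\quad h_1=0,\qquad g_2=y_3-1,\quad h_2=y_1^2.$$
Then (H3) holds with $\kappa=2$ and $u^*=0$. Condition (8) reads $4(2-\theta)\rho\ge1-\rho$, and the values $\theta=1$, $\rho=1/2$ of [15] satisfy it. So with these values every run converges to a solution, and
$$\tfrac12(x_1^2+y_1^2)+x_2^2+x_3^2+y_2^2+y_3^2$$
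never increases.

The usual Fejér argument is not available here. The linearization of the second constraint at $y$ takes the value $y_3'-1+y_1^2-2y_1y_1'$ at $y'$. Hence no point belongs to all the halfspaces.

**Example 2** (Removing overlaps). Let $D_1,\dots,D_N\subset\mathbb R^d$ be compact convex sets containing the origin in their interiors. The translates $x_i+D_i$ and $x_j+D_j$ have disjoint interiors exactly when the Minkowski functional of $D_j-D_i$ is at least $1$ at $x_i-x_j$. This is a system (10) in $v=(x_1,\dots,x_N)$. By Theorem 4.3, the iteration (11) turns every initial arrangement into a packing, provided that each pair is visited infinitely often.

For balls of diameter $1$, a step moves two centers apart along the line joining them, keeping their midpoint fixed. If they coincide, any line is used. Their distance grows by $\tau o_k$, where $o_k=(1-\|x_i-x_j\|)_+$ is the overlap. In this case there is an explicit bound, whose order in $N$ is optimal. Its one-dimensional part resembles the analysis of chip-firing on a line [1].

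**Proposition 5.1.** *Let $\bar\tau=\max\{1,\tau\}$. For $N$ balls of diameter $1$, every initial arrangement and every order of the pairs,*
$$\tau\sum_ko_k\le\sqrt{\frac{\pi d}{2}}\;\bar\tau\,\frac{N^3-N}{6}.$$
*If all centers start at the origin, all moves are along one line, and the limit is a packing, then $\tau\sum_ko_k\ge(N^3-N)/(12\bar\tau)$.*

**Proof.** Project the centers onto a line with unit direction $\nu$. Each nontrivial step spreads two of the projected points symmetrically and leaves them at distance at most $\bar\tau$. Let $S_i$ be the sum of the $i$ largest projected coordinates, and $S_i^0$ its initial value. We claim that, at all times,
$$S_i\le U_i:=S_i^0+\bar\tau\,i(N-i)/2.$$

Consider a first step after which this fails. Take the largest $i$ maximizing $S_i-U_i$; then $0<i<N$. We have
$$2S_i-S_{i-1}-S_{i+1}>2U_i-U_{i-1}-U_{i+1}\ge\bar\tau.$$
The left side is the gap between the $i$th and $(i+1)$st largest coordinates. So both moved points lie on the same side of this gap. The coordinates of the $i$ points above it therefore had the same sum before the step. The bound had then failed already, a contradiction.

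The sum $F$ of all pairwise projected distances equals $2\sum_{i<N}S_i-(N-1)S_N$. By the claim, it increases in total by at most $\bar\tau(N^3-N)/6$.

A step in direction $\nu^k$ increases the projected distance of the moved pair by $\tau o_k|\langle\nu,\nu^k\rangle|$. By convexity, it does not decrease the sum of their distances to any third point. Thus
$$\tau\sum_ko_k|\langle\nu,\nu^k\rangle|\le\bar\tau(N^3-N)/6.$$
Averaging over the unit sphere, where the mean of $|\langle\nu,\nu^k\rangle|$ is at least $\sqrt{2/(\pi d)}$, proves the upper bound.

For the lower bound, each step increases $\sum_i\|x_i\|^2$ by at most $\bar\tau\tau o_k$. This sum is at least $(N^3-N)/12$ for any collinear packing. □

The remaining examples show limits of the theorems.

**Example 3** (Lifting can create a trap). Let $C=\mathbb R$, $A=(1,0)^T$ and $Q=\{y:\max\{|y_1|,|y_2|\}\ge1\}$. Substituting $y=Ax$ gives $|x|\ge1$, which is covered by Theorem 4.3.

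In the lifted form, $f=\frac12((y_1-x)^2+y_2^2)$. On the ball of radius $1/2$ about $z=(0,0,1)$, the halfspace is always $\{y_2\ge1\}$. There $\ell_k(z)=0$ and
$$\langle B\bar z^k,B(\bar z^k-z)\rangle=(\bar y_1^k-\bar x^k)^2+\bar y_2^k(\bar y_2^k-1)\ge0.$$
By (7), the ball is invariant for all parameter values. It contains no solution. Thus $B_2=0$ cannot be omitted from (H4), and the special solution cannot be omitted from (H3).

**Example 4** (Squaring the gauges can cause divergence). Take three points on a line, the constraints $1-(x_i-x_j)^2\le0$, $f=0$ and $\tau=1$. A pair with gap $t\in(0,1)$ moves to the positions at distance $\phi(t)=(1+t^2)/(4t)$ from its midpoint.

Suppose that a pair has gap $t\in(0,1/2]$ and that the third point is at distance $D\ge2$ from its midpoint. Only this pair violates its constraint. If $t'=D-\phi(t)$ lies in $(0,1/2]$, the next configuration has the same form, with gap $t'$ and
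$$D'=2D-\tfrac32t'>D+1.$$

Start with $D=2$ and let the initial gap vary. Suppose that, on a half-open interval of initial gaps, the current gap lies in $(0,1/2]$, tends to $0$ at the open end and equals $1/2$ at the closed end, while $D$ stays bounded. Then $t'$ tends to $-\infty$ at the open end and exceeds $1/2$ at the closed end. By continuity, the next step has a subinterval of the same kind, with closure inside the previous interval. A point common to these intervals gives an unbounded run.

So (3) cannot be replaced by quadratic bounds, even though the feasible set is the same as for the gauges $|x_i-x_j|$.

**Example 5** (The common zero is needed). With $f=0$ and $\tau=1$, the solvable system $|v-1|\ge3/2$, $|v+1|\ge3/2$ has the cycle $\{-1/2,1/2\}$. Likewise, the system $|v|\ge1$, $v\ge-1/2$ has the cycle $\{-1,-1/2\}$. Thus neither gauges with different centers nor general convex constraints on $v$ can be allowed.

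## 6. Concluding remarks

The halfspace-relaxation projection method converges fully on two classes of nonconvex problems. In the first, which contains the test problem of [15], a rescaled norm restores Fejér monotonicity. In the second, inequality (4) bounds the total effect of the nonconvex steps, and solvability is enough. The lifting of [15] is harmless for convex constraints, but it can introduce traps in the second class.

We have not estimated the constants $K$ and $K_1$, which may be very large. We also do not know whether (8) is necessary, or whether the divergence in Example 4 is always confined to a null set of starting points for systems of squared gauges.
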